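# Iterated Brain Surgery on Clusters: The Approximation Ratio of Ward's Method is $k^{\Theta(\sqrt{\log k})}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Ward's method is the standard agglomerative heuristic for the $k$-means objective, but its worst-case quality has not been determined. Its approximation ratio is known to be at least of order $k^{0.58}$, and we know of no published upper bound beyond one-dimensional or well-separated inputs. The method can be viewed as an instance of iterated second-order pruning, in which parameters are tied together instead of being set to zero. Measuring the motion of the clusters in a curvature-dependent metric, we prove that the ratio is at most $\exp(O(\log^{3/2}k))$, for any number of points in any dimension. We also construct inputs on which the ratio is $\exp(\Omega(\log^{3/2}k))$ under every tie-breaking rule. The worst-case ratio is therefore $k^{\Theta(\sqrt{\log k})}$: it is bounded in terms of $k$ alone, but by no polynomial.

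## 1 Introduction

The method of Ward (1963) starts from singleton clusters and repeatedly performs the merge that increases the $k$-means cost the least. One run produces a clustering for every $k$. The basic theoretical question is how far these clusterings can be from optimal.

For single and complete linkage with the diameter objective, the answer is polynomial in $k$ (Arutyunova et al., 2024; Dasgupta and Laber, 2024). Much less is known for Ward's method. Großwendt, Röglin and Schmidt (2019) proved constant ratios on the line and on well-separated inputs, and a lower bound of $\Omega(k^{\log_2(3/2)})$ in general. Their work leaves open whether the ratio is polynomial in $k$, and even whether it is bounded by a function of $k$.

The method has an analogue in model pruning. The Iterative Optimal Brain Surgeon of Wu et al. (2024) alternates Newton steps with projections in the metric of the current Hessian. Its analysis bounds the cost of each projection by comparison with the target solution. Ward's method has the same form, and our Lemma 1 makes a similar comparison.

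**Contributions.** We determine the worst-case ratio up to the constant in the exponent.

- We prove that Ward's method is an $\exp(O(\log^{3/2}k))$-approximation on all inputs (Theorem 1).
- We prove a matching lower bound, on unweighted inputs of dimension $k^{o(1)}$ (Theorem 2). In particular, no polynomial guarantee is possible.

## 2 Related Work

**Agglomerative clustering.** Dasgupta and Long (2005) introduced guarantees that hold at every level of a hierarchy. Lin et al. (2010) constructed hierarchies within a constant factor of the optimal $k$-means cost at all levels. Our lower bound is thus caused by the greedy rule, and not by the nesting of the clusterings. Complete linkage has a constant ratio in fixed dimension (Ackermann et al., 2014; Großwendt and Röglin, 2017). In general metrics its ratio is $\Omega(k)$ (Arutyunova et al., 2024) and $O(k^{1.30})$ (Dasgupta and Laber, 2024). Bateni et al. (2025) use packing properties of Ward's linkage to obtain parallel algorithms in low dimension.

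**Second-order pruning.** Hassibi and Stork (1992) computed the least increase of a quadratic loss caused by removing a weight. Wu et al. (2024) iterate the version that removes many weights at once, recomputing the Hessian at each step, and prove local quadratic convergence. They do not consider clustering.

**Further comparison.** The closest work is that of Großwendt et al. (2019), whose lower bound is $\Omega((3/2)^d)$ for $k=2^d$. Our inputs have far more than $k$ points, and their hardness comes from levels at which the number of clusters is superpolynomial in $k$.

We borrow Maurey's empirical method (Pisier, 1981), the idea of a tree code (Schulman, 1996), and sampling by fair bits (Knuth and Yao, 1976). Charging the motion of a barycenter to a loss of entropy is familiar from stochastic localization (Eldan, 2013). We prove the versions that we need.

## 3 Derivation and Approximation Ratio of Ward's Method

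### 3.1 Notation

We write $|\cdot|$ for the Euclidean norm, and $C,c$ for positive absolute constants that may change between occurrences. A set $A$ of weighted points has weight $w_A$, centroid $c_A$, and $\mathrm{cost}(A)=\sum_{x\in A}w_x|x-c_A|^2$. The cost of a partition is the sum over its parts. We write $\mathbb E_A$ for the weighted average over $A$.

### 3.2 Problem Setup

The input is a finite set of distinct points of $\mathbb R^d$ with positive weights. We fix $k\ge2$, smaller than the number of points. Let $Z$ be an optimal set of $k$ centers, let $z(x)$ be a nearest center to $x$, and let $\mathrm{OPT}=\sum_xw_x|x-z(x)|^2$. Let $\mathrm{Ward}_k$ be the cost of the $k$-clustering in a run of Ward's method, with ties broken arbitrarily.

### 3.3 Ward's Method as Iterated Surgery

The Optimal Brain Surgeon rests on the identity

$$\min\{\delta^\top\mathbf H\delta:\ \mathbf E\delta=y\}=y^\top(\mathbf E\mathbf H^{-1}\mathbf E^\top)^{-1}y.\tag{1}$$

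In Wu et al. (2024), $\mathbf E$ selects the coordinates to be pruned. For clustering, give each cluster $A$ a parameter $\theta_A\in\mathbb R^d$ and take the loss $\frac12\sum_A\sum_{x\in A}w_x|\theta_A-x|^2$. Its Hessian is $\mathrm{diag}(w_A)\otimes \mathbf I$, and a Newton step sets $\theta_A=c_A$. By (1), the projection onto $\{\theta_A=\theta_B\}$ has squared length

$$D(A,B)=\frac{|c_A-c_B|^2}{1/w_A+1/w_B}=\mathrm{cost}(A\cup B)-\mathrm{cost}(A)-\mathrm{cost}(B).$$

> **Algorithm 1 (Ward's method).** Start from singletons. While at least two clusters remain, select a pair minimizing $D(A,B)$ and replace it by $A\cup B$.

Two standard identities follow by expanding squares. The first is due to Lance and Williams (1967):

$$D(A\cup B,A')=\frac{(w_A+w_{A'})D(A,A')+(w_B+w_{A'})D(B,A')-w_{A'}D(A,B)}{w_A+w_B+w_{A'}},\tag{2}$$

$$|c_{A\cup B}-c_A|^2=D(A,B)\Big(\frac1{w_A}-\frac1{w_{A\cup B}}\Big).\tag{3}$$

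By (2), successive merge costs are nondecreasing. For a *level* $s>0$, let $\mathcal C_s$ be the partition after all merges of cost less than $s$, and let $N(s)=|\mathcal C_s|$. The *radius* of $A$ at level $s$ is $r_A=\sqrt{s/w_A}$. Distinct $A,B\in\mathcal C_s$ have $D(A,B)\ge s$, that is,

$$|c_A-c_B|^2\ge r_A^2+r_B^2.\tag{4}$$

We will track

$$W(s)=\int_0^sN(t)\,dt=\mathrm{cost}(\mathcal C_s)+sN(s).$$

As in the analysis of Wu et al., we first compare the greedy projection with those suggested by the target.

**Lemma 1.** $s(N(s)-k)\le2\,\mathrm{cost}(\mathcal C_s)+2\,\mathrm{OPT}$.

*Proof.* Group the clusters by the center nearest to their centroid. By (4), a group of $g$ clusters with total weight $w$ and center $z$ satisfies

$$\sum_Aw_A|c_A-z|^2\ge\frac1w\sum_{\{A,B\}}w_Aw_B|c_A-c_B|^2\ge(g-1)s.$$

Sum over the groups, and use $w_A\,\mathrm{dist}(c_A,Z)^2\le\sum_{x\in A}w_x|c_A-z(x)|^2$. ∎

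### 3.4 The Upper Bound: Leveraging Second-Order Information

**Theorem 1.** Every run on every input satisfies $\mathrm{Ward}_k\le\exp(C\log^{3/2}k)\,\mathrm{OPT}$.

The main step shows that little cost accumulates while the number of clusters is very large.

**Proposition 2.** For all $s>0$, we have $W(s)\le k^C\,\mathrm{OPT}+\exp\big(2^{C\sqrt{\log k}}\big)\,s$.

The proofs are in Appendices A.1 and A.2.

*Proof sketch.* Undo the merges, and follow the cluster of a random point. Its centroid is a martingale. Up to a small error, the centroid is a linear image of a vector $\mu\in\mathbb R_+^k$ of coefficients on the optimal centers. This vector is gradually pruned to a single coordinate.

We measure the displacements by (1), with $\mathbf H=\mathrm{diag}(1/\mu)$ the current Hessian of the negative entropy. In this metric the total squared motion is at most $O(\log k)$ times the Euclidean one. On the other hand, (4) forces the centroids to use many directions. If the radii are smaller than the spread of the clusters by a factor $2^{CJ}$, the same quantity is at least $cJ^2$ times the Euclidean one. Hence $J=O(\sqrt{\log k})$, which gives Proposition 2.

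In the remaining range, Maurey's method shows that $W$ grows by at most $k^{O(1)}$ whenever $\log(W(s)/s)$ halves. There are $O(\sqrt{\log k})$ halvings.

### 3.5 A Matching Lower Bound

**Theorem 2.** For every sufficiently large $k$, there is an unweighted input of dimension $2^{O(\sqrt{\log k})}$ on which every run satisfies $\mathrm{Ward}_k\ge\exp(c\log^{3/2}k)\,\mathrm{OPT}$.

The proof is in Appendix A.3.

*Proof sketch.* We build the run backwards by splitting points. One *cycle* of splits moves most of the mass to the vertices of a polytope, which serve as centers. This halves the cost of the mass that remains.

A Euclidean tree code keeps the descendants of one point apart. Nearly orthogonal tags keep different families apart. With $e^Y$ points, the tags force the cycle to take $\Theta(Y/\log k)$ steps, so $Y$ grows by a factor $1+O(1/\log k)$. The tree code can be absorbed as long as $\log Y\le c\sqrt{\log k}$. This allows $\Omega(\log^{3/2}k)$ cycles.

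**Discussion and Implications.** The exponent has the same origin in both proofs. Each doubling of the logarithm of the number of clusters is worth a factor $k^{\Theta(1)}$. The entropy of $k$ centers supports $\Theta(\sqrt{\log k})$ doublings.

## 4 Limitations and Future Work

The constants in the two exponents do not match, and we have not optimized them. The hard inputs are extremely large and their dimension grows with $k$, so they say little about typical data. It would be interesting to know whether reassigning points between merges gives a polynomial ratio.

## References

- M. Ackermann, J. Blömer, D. Kuntze, C. Sohler. Analysis of agglomerative clustering. *Algorithmica*, 2014.
- A. Arutyunova, A. Großwendt, H. Röglin, M. Schmidt, J. Wargalla. Upper and lower bounds for complete linkage in general metric spaces. *Machine Learning*, 2024.
- M. Bateni et al. Parallel hierarchical agglomerative clustering in low dimensions. arXiv:2507.20047, 2025.
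- S. Dasgupta, E. Laber. New bounds on the cohesion of complete-link and other linkage methods for agglomeration clustering. arXiv:2405.00937, 2024.
- S. Dasgupta, P. Long. Performance guarantees for hierarchical clustering. *JCSS*, 2005.
- R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.
- A. Großwendt, H. Röglin. Improved analysis of complete-linkage clustering. *Algorithmica*, 2017.
- A. Großwendt, H. Röglin, M. Schmidt. Analysis of Ward's method. *SODA*, 2019.
- B. Hassibi, D. Stork. Second order derivatives for network pruning: Optimal Brain Surgeon. *NIPS*, 1992.
- D. Knuth, A. Yao. The complexity of nonuniform random number generation. In *Algorithms and Complexity*, 1976.
- G. Lance, W. Williams. A general theory of classificatory sorting strategies. *The Computer Journal*, 1967.
- G. Lin, C. Nagarajan, R. Rajaraman, D. Williamson. A general approach for incremental approximation and hierarchical clustering. *SIAM J. Comput.*, 2010.
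- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'analyse fonctionnelle*, 1981.
- L. Schulman. Coding for interactive communication. *IEEE Trans. Inf. Theory*, 1996.
- J. Ward. Hierarchical grouping to optimize an objective function. *JASA*, 1963.
- D. Wu, I.-V. Modoranu, M. Safaryan, D. Kuznedelev, D. Alistarh. The Iterative Optimal Brain Surgeon: Faster sparse recovery by leveraging second-order information. arXiv:2408.17163, 2024.

## A Deferred Proofs

### A.1 Proof of Proposition 2

Scale the total weight to one, and draw $x$ according to the weights. Fix $s$ and put $W=W(s)$. We may assume $\mathrm{OPT}\le W$. For $i\ge0$, let $s_i=2^{-i}s$ and let $\mathcal F_i$ be generated by $\mathcal C_{s_i}$.

A *node at time $i$* is a cluster of $\mathcal C_{s_i}$, and its *activity* is $s_i$. Since $N$ is nonincreasing, the total activity $\sum_is_iN(s_i)$ lies in $[W,2W]$. Let $R_i$ be the radius of the node containing $x$ at time $i$. The activity of a set of nodes equals $\sum_i\mathbb E[R_i^2;\ \text{the node of }x\text{ at time }i\text{ is in the set}]$.

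Define

$$X_i=\mathbb E[x\mid\mathcal F_i],\qquad \xi_i=\mathbb E[x-z(x)\mid\mathcal F_i],\qquad \nu_i=\mathbb E\big[|x-z(x)|\mid\mathcal F_i\big],$$

$$m_i=\mathbb E\big[|z(x)-X_0|\mid\mathcal F_i\big],\qquad \bar m_i=\mathbb E\big[|z(x)-X_0|^{3/2}\mid\mathcal F_i\big]^{2/3}\ge m_i.$$

The expected squared increments of $X$ sum to at most $W$, and those of $\xi$ to at most $\mathrm{OPT}$. Also $\mathbb E|z(x)-X_0|^2\le4W$. Doob's inequality gives

$$\mathbb E\sup_i\nu_i^2\le4\,\mathrm{OPT},\qquad\mathbb E\sup_i\bar m_i^2\le CW.\tag{5}$$

We first prove a weaker bound, which lets us discard late times.

**Lemma 3.** For all $s$, we have $W(s)\le k^C\,\mathrm{OPT}+\exp(k^C)\,s$.

*Proof.* Let $t=C_0k^2$, with $C_0$ a large integer. Put $\tilde R_0=R_0$ and $\tilde R_i=\max\{R_i,|X_i-X_{i-1}|\}$, so that $\sum_i\mathbb E\tilde R_i^2\le3W$. Let $\Pi$ be the projection orthogonal to the span of $Z$. Then $\Pi X_i=\Pi\xi_i$. Assign each node to the first class that applies.

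*Class 1: $i\ge t$ and $|\Pi(X_i-X_{i-t})|>R_i/8$.* By orthogonality of martingale increments, the activity is at most $64t\,\mathrm{OPT}$.

*Class 2: $i\ge t$ and $|X_i-X_{i-t}|>4\sqrt t\,R_i$.* In the same way, the activity is at most $W/16$.

*Class 3: some $u\in[t,i]$ has $\tilde R_{i-u}\ge R_i/u^2$.* Take the least such $u$, and charge the node to its ancestor $A$ at time $i-u$. By minimality, $|X_{i-t}-X_{i-u}|\le R_i/8$.

Fix $A$ and $u$, and consider the charged nodes with radius in $[\rho,2\rho)$. Their displacements from $c_A$ have length $O(\sqrt t\rho)$, and their $\Pi$-components have length at most $\rho/2$. By (4), their projections on the span of $Z$ are $0.4\rho$-separated. So there are at most $(C\sqrt t)^k\le2^{t/2}$ of them.

Let $\tilde r_A$ be the value of $\tilde R$ at $A$. The charged radii lie between $2^{-u/2}r_A$ and $u^2\tilde r_A$. This range is covered by $Cu\,\tilde r_A^2/r_A^2$ dyadic intervals. Each charged node has activity $2^{-u}w_Ar_A^2$. The class therefore has activity at most $3W\sum_{u\ge t}Cu\,2^{t/2-u}\le W/16$.

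*Class 4: the remaining nodes.* Let $Q=C_0\sqrt t$. By Lemma 9, at most $(kQ)^{CQ^2}$ nodes per time have both $\nu_i\le R_i/8$ and $\bar m_i\le QR_i$. Their activity is at most $\exp(k^C)s$.

Every other node of the class has $R_i^2\le64\nu_i^2+\bar m_i^2/Q^2$. Moreover, $R_j<R_i/t^2$ for all $j\le i-t$. For fixed $x$, these radii therefore grow geometrically in each residue class modulo $t$, and their squares sum to at most $2t$ times their maximum. By (5), their activity is at most $Ct\,\mathrm{OPT}+CtW/Q^2\le Ct\,\mathrm{OPT}+W/16$.

Adding the classes gives $W\le3W/16+Ct\,\mathrm{OPT}+\exp(k^C)s$. ∎

Now let $J=\lceil C_1\sqrt{\log k}\,\rceil$, where $C_1$ is a large constant, and put

$$\ell=4^J,\qquad\theta=8^{-J},\qquad T=2^{6J},\qquad H=\max\{k^{C_2},T\}.$$

Here $C_2$ is an absolute integer such that Lemma 3 gives $W(s_H)\le k^C\,\mathrm{OPT}+s$. Write $\mathcal E$ for any quantity bounded by $k^{O(1)}\mathrm{OPT}+\exp(2^{O(J)})s$. Only the constants inside $\mathcal E$ may depend on $C_1$. We must show $W\le\mathcal E$.

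For each multiple $j$ of $\ell$ in $[0,H)$, *block $j$* consists of the times in $(j,j+2\ell]$. The even blocks are disjoint, and so are the odd blocks. Let $\Delta_j=X_{j+2\ell}-X_j$.

**Step 1: exceptional nodes.** The times $i\ge H$ have activity at most $2W(s_H)=\mathcal E$.

Call a node at a time $i\le3H$ *coarse* if $R_i>m_i/T$. A coarse node has $\nu_i>R_i/8$, or has $\bar m_i>HR_i$, or is counted by Lemma 9 with $Q=H$. So the coarse activity is at most

$$(3H+1)\big(64\,\mathrm{OPT}+CW/H^2\big)+2s(kH)^{CT^2}\le CW/T+\mathcal E.$$

The nodes at times $i\le\ell$ that are not coarse have activity at most $C\ell W/T^2$.

A node of block $j$ is *large* if $R_i>2m_j/T$. If it is not coarse, then $m_i>2m_j$, and so $R_i\le2(m_i-m_j)/T$. Since $m$ is a martingale, the large activity, summed over the blocks, is at most $CW/T+\mathcal E$.

A node of block $j$ is *small* if $R_i<m_j/H$. The small activity is at most $CW/H$.

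A node in the second half of a block is *regular* if it is neither large nor small for that block. Let $\mathcal R$ be the regular activity. We have shown that

$$W\le\mathcal R+CW/T+\mathcal E.\tag{6}$$

**Step 2: the local metric.** For $z\in Z$, let $v_z$ be the unit vector along $z-X_0$ (zero if $z=X_0$), and let

$$\mu_i(z)=|z-X_0|\;\mathbb P\big(z(x)=z\mid\mathcal F_i\big).$$

Then $\mu_i$ is a martingale, $\sum_z\mu_i(z)=m_i$, and $X_i-\xi_i=X_0+\sum_z\mu_i(z)v_z$. Put

$$\mathbf K_j=\frac1{m_j}\sum_z\mu_j(z)v_zv_z^\top,\qquad q_j(y)=y^\top(\mathbf K_j+\theta\mathbf I)^{-1}y,$$

with $\mathbf K_j=0$ if $m_j=0$. This is a damped form of (1), with $\mathbf H=\mathrm{diag}(m_j/\mu_j)$ and the $v_z$ as the columns of $\mathbf E$. Note that $\operatorname{tr}\mathbf K_j\le1$. We claim that

$$\sum_j\mathbb E\,q_j(\Delta_j)\le CW\log k+\mathcal E.\tag{7}$$

Condition on $\mathcal F_j$. Write $\mu,m$ for the values at time $j$, and $\mu',m'$ for those at time $j+2\ell$. Put $\Delta'=\sum_z(\mu'(z)-\mu(z))v_z$. The difference $\Delta_j-\Delta'$ is an increment of $\xi$, and $q_j(y)\le|y|^2/\theta$. So it suffices to prove (7) for $\Delta'$. We may assume $m>0$, since otherwise $\Delta'=0$.

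*Short displacements.* Suppose $|\Delta'|\le\theta m$. The numbers $f_z=v_z^\top(\mathbf K_j+\theta\mathbf I)^{-1}\Delta'/(2m)$ satisfy $|f_z|\le1/2$. Fenchel's inequality and $e^f-1-f\le f^2$ give

$$\mathrm{KL}:=\sum_z\Big(\mu'\log\frac{\mu'}\mu-\mu'+\mu\Big)\ge\sum_z\big(f_z(\mu'-\mu)-\mu f_z^2\big)\ge\frac{q_j(\Delta')}{4m}.$$

Let $\Phi(\mu)=\sum_z\mu\log(m/\mu)$. This function is concave, with values in $[0,m\log k]$. Using $\log y\le y-1$, we obtain

$$m\,\mathbb E[\mathrm{KL}]\le\mathbb E(m'-m)^2+m\big(\Phi(\mu)-\mathbb E\Phi(\mu')\big).$$

Sum over the blocks of one parity. The first terms total at most $4W$. In the second term the bracket is nonnegative, so we may replace $m$ by its running maximum. Summation by parts then bounds the total by $\log k\cdot\mathbb E\sup_im_i^2\le CW\log k$.

*Long displacements.* We have

$$|\Delta'|^2\mathbf 1\{|\Delta'|>\theta m\}\le4|\Delta_j|^2\mathbf 1\{|\Delta_j|>\theta m/2\}+4|\Delta_j-\Delta'|^2.$$

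Undoing the merges one at a time exhibits $\Delta_j$ as the endpoint of a martingale started at zero. Let $\Delta^*$ be its largest norm, and let $S^2$ be the sum of its squared jumps. Identity (3) telescopes between consecutive times, so on every path

$$S^2\le2\sum_{j<i\le j+2\ell}R_i^2\le\frac{16\ell m^2}{T^2}+2\sum_{i\text{ large}}R_i^2.$$

Let $\lambda=\theta m/4$ and $\psi(y)=(|y|-\lambda)_+^2$. The gradient of $\psi$ is 2-Lipschitz, and $\psi$ vanishes on the ball of radius $\lambda$. Hence $\mathbb E\psi(\Delta_j)\le\mathbb E[S^2;\Delta^*>\lambda]$. Also $\mathbb P(\Delta^*>\lambda)\le\mathbb E|\Delta_j|^2/\lambda^2$, and $|y|^2\le4\psi(y)$ when $|y|>2\lambda$. Therefore

$$\mathbb E\big[|\Delta_j|^2;|\Delta_j|>\theta m/2\big]\le\frac{C\ell}{T^2\theta^2}\,\mathbb E|\Delta_j|^2+8\,\mathbb E\sum_{i\text{ large}}R_i^2.$$

Multiply by $1/\theta$, sum over the blocks, and use Step 1. The total is at most $CW+\mathcal E$, which proves (7).

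**Step 3: packing at $J$ scales.** For $t\in\{2^{J+1},\dots,2^{2J}\}$, put

$$\vartheta_t=\frac{48}{Jt}\ge\theta,\qquad q_{j,t}(y)=\vartheta_t\,y^\top(\mathbf K_j+\vartheta_t\mathbf I)^{-2}y,\qquad d_{j,t}=\sum_{\kappa>\vartheta_t}\log_2\frac{2\kappa}{\vartheta_t},$$

where $\kappa$ runs over the eigenvalues of $\mathbf K_j$. Summing geometric series, one eigenvalue at a time, gives

$$\sum_tq_{j,t}\le8q_j,\qquad\sum_t\vartheta_td_{j,t}\le6.$$

Thus at least $J/2$ scales are *good*, meaning that $d_{j,t}\le t/4$. Goodness is $\mathcal F_j$-measurable.

Call a regular node of block $j$ *slow* for a good scale $t$ if

$$q_{j,t}(X_i-X_{i-t})\le\frac{R_i^2}{256\,\vartheta_t}.$$

Fix an ancestor at time $i-t\ge j$, and consider its slow descendants at time $i$ with radius in $[\rho,2\rho)$. On the eigenspaces with $\kappa\le\vartheta_t$, their displacements have norm at most $\rho/4$. On the other eigenspaces, the displacements lie in the ellipsoid with semi-axes $\rho\kappa/(4\vartheta_t)$, and by (4) they are more than $\rho/2$ apart. Comparing volumes, there are at most $2^{d_{j,t}}\le2^{t/4}$ of them.

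The regular radii are covered by $\log_2H+2\le2^{t/4}$ dyadic intervals. So the ancestor has at most $2^{t/2}$ slow descendants at time $i$, each with $2^{-t}$ times its activity. The slow activity for scale $t$ is therefore at most $2^{1-t/2}W$.

The other regular nodes for which $t$ is good have $R_i^2\le256\,\vartheta_t\,q_{j,t}(X_i-X_{i-t})$. The form $q_{j,t}$ is fixed throughout the block. By orthogonality of increments, their activity is at most $256\,\vartheta_tt\sum_j\mathbb E\,q_{j,t}(\Delta_j)$.

Summing over $t$ counts every regular node at least $J/2$ times. With (7),

$$\frac J2\,\mathcal R\le2J\,2^{-2^J}W+\frac CJ\big(W\log k+\mathcal E\big).$$

For large $C_1$, this and (6) give $W\le W/2+\mathcal E$. ∎

### A.2 Proof of Theorem 1

By Proposition 2, we can choose $y_1=2^{O(\sqrt{\log k})}$ and $\Theta=k^{O(1)}\mathrm{OPT}$ such that $\Theta\ge256\,y_1\mathrm{OPT}$ and $W(s)\le\Theta+\frac12e^{y_1}s$ for all $s$. Put

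$$U(s)=W(s)+\Theta,\qquad y(s)=\log\frac{U(s)}s,\qquad T(s)=\frac{U(s)}{sN(s)}\ge1.$$

Almost everywhere,

$$\frac{d\log U}{d\log s}=\frac1T,\qquad\frac{dy}{d\log s}=\frac1T-1.\tag{8}$$

If $y(s)\ge y_1$, then $U(s)\le4\Theta$. If $0<y(s)\le y_1$, we claim that

$$\frac1T\le\frac{C_3\log k}{y}\tag{9}$$

for an absolute constant $C_3$.

This is immediate when $sN\le256\,\mathrm{OPT}$, because then $T\ge y_1$. Otherwise, at most $N/4$ clusters have $\mathbb E_A|x-z(x)|>r_A/8$. Since $\sum_Aw_A\mathbb E_A|z(x)-c_A|^2\le2U$, at most $N/4$ clusters have $\mathbb E_A|z(x)-c_A|^2>8Tr_A^2$. Lemma 9 gives $N/2\le(kT)^{CT}$. Hence $y=\log(NT)\le CT\log(kT)$. Either $T\ge y$, or $\log(kT)\le\log(ky_1)=O(\log k)$. In both cases (9) follows.

Let $s^*$ be the cost of the merge that leaves $k$ clusters. For $s\le s^*$, put

$$V(s)=\mathrm{OPT}+\int_0^s(N(t)-k)\,dt.$$

Lemma 1 says that $sV'\le2(V-sV')$, so $V(s)/s^{2/3}$ is nonincreasing. Moreover, $V(s^*)=\mathrm{OPT}+\mathrm{Ward}_k\ge s^*$ and $U\ge V$. At $s'=k^{-6C_3}s^*$ we obtain

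$$\mathrm{Ward}_k\le k^{4C_3}U(s'),\qquad y(s')\ge2C_3\log k.$$

If $y(s')\ge y_1$, we are done. Otherwise, since $y$ is continuous and tends to infinity at zero, there is $s''<s'$ with $y(s'')=y_1$. On $[s'',s']$, (9) gives $1/T\le1/2$. By (8) and (9),

$$\log\frac{U(s')}{U(s'')}\le\int_{y(s')}^{y_1}\frac{2C_3\log k}{y}\,dy=O(\log^{3/2}k).$$

Since $U(s'')\le4\Theta$, the theorem follows. ∎

### A.3 Proof of Theorem 2

Let $b=\lfloor\log_6k\rfloor$, and group the coordinates into blocks of $b$. The *block norm* $\|x\|_*\ge|x|$ is the sum of the Euclidean norms of the blocks. A *fresh* subspace of dimension $L$ lies in $\lceil L/b\rceil$ blocks that have not been used before. Its vectors satisfy $\|x\|_*\le\sqrt{\lceil L/b\rceil}\,|x|$.

A *configuration* is a weighted point set. A *split* replaces each point by a group, possibly a singleton, with the same weight and centroid. It is *valid at level $s$* if:

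- within each group, all pairs have the same merge cost, which is at most $s$;
- all pairs from different groups have merge cost greater than $s$.

A *refinement* is a sequence of valid splits.

**Lemma 4.** Every run of Ward's method on a refinement of a configuration passes through that configuration.

*Proof.* By (2), a merge inside a group preserves both conditions. So every run contracts all the groups before performing any other merge. Apply this to the splits in reverse order. ∎

In the next three lemmas only designated *active* points are split. The others are *passive*. We write $M$ for an upper bound on the number of points after the splits.

**Lemma 5 (Inflation).** Let $G\ge10$ be a constant integer and let $\varrho>0$. Suppose that all merge costs are at least $s$, all weights are at least $w_{\min}$, and all active weights are at most $\bar w$. Let $n\ge1$ satisfy

$$2^{-n}\bar w<w_{\min},\qquad(3/4)^n\varrho^2\bar w\le s.$$

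Put $\omega=2^{-n-1}\bar w/G$ and $s'=G\varrho^2\omega$. There is a refinement with the following properties.

1. All merge costs are at least $s'$. Each piece of an active point has weight $w\in[\omega,(1+1/G)\omega]$. Passive weights exceed $2G\omega$.
2. A piece of $p$ lies at $p+u+v$. Here $u$ and $v$ belong to two fresh subspaces $E$ and $F$ of dimension $O_G(\log M)$, with $|u|\le7\varrho$ and $(1-1/G)s'\le w|v|^2\le s'$.
3. Distinct pieces satisfy $\langle v,v'\rangle\le|v||v'|/G$.

We call $u+v$ the *tag* of the piece.

*Proof.* We first describe one split. Suppose all costs are at least $3\hat s/2$. Replace any chosen points by regular simplices of at most $2G$ equal pieces, with internal merge cost $\hat s$. A piece $p+e$ of $p$ then satisfies

$$|e|^2=r_{p+e}^2-r_p^2\le2Gr_p^2,$$

where the radii are taken at level $\hat s$. Orient the simplices one at a time by Lemma 10. Each offset can be given absolute cosine at most $\eta=1/(40G)$ with all differences of old points and with all offsets of other groups.

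For $p\ne p'$ we have $r_p^2+r_{p'}^2\le\frac23|p-p'|^2$. Consequently

$$|p+e-p'-e'|^2-r_{p+e}^2-r_{p'+e'}^2\ge\big(\tfrac13-8G\eta\big)|p-p'|^2>0.$$

So the split is valid, and afterwards all costs are at least $\hat s$.

Now use the levels $\hat s_t=(2/3)^t(3/4)^{n+1}\varrho^2\bar w$. For $t=1,\dots,n$, halve every active point of weight greater than $2^{-t}\bar w$, with offsets in $E$. These offsets have squared length at most $(3/4)^{n+1-t}\varrho^2$, so their lengths sum to at most $7\varrho$. Afterwards all active weights lie in $(G\omega,2G\omega]$. At level $\hat s_{n+1}=s'$, split an active point of weight $w$ into $\lfloor w/\omega\rfloor$ pieces, with offsets $v\in F$. The three properties follow. ∎

Let $a$ be a large integer constant and let $\varepsilon\le1/8$ be a small constant, both chosen later. Fix an integer $n_0$ with $4\sqrt{700/n_0}\le\varepsilon/2$. Let $\mathsf L$ be a subspace spanned by $2n_0$ coordinates of one block.

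A *route* for an active point $p$ consists of a depth $N_p\ge1$ and vectors $e_p(\sigma)$ indexed by finite sign sequences. These vectors must lie in blocks already in use, and must be orthogonal to $\mathsf L$.

**Lemma 6 (Transport).** Suppose that $|e_p(\sigma)|\le h/4$ and $N_p\le N$, where $700\log_2N\le\varepsilon\sqrt b/2$. After Lemma 5 with $G=10$ and $\varrho=h$, there is a further refinement with the following property. A descendant of $p$, drawn according to weight, has the form

$$p+\sum_{t\le\tau}\sigma_te_p(\sigma_{<t})+\zeta+y+\text{tag}.$$

The $\sigma_t$ are independent uniform signs, and $\tau\le N_p$ is a stopping time with $\mathbb P(\tau<N_p)\le48/a^4$. The vector $\zeta\in\mathsf L$ has coordinates in $h\mathbb Z$, and $y$ lies in fresh subspaces. They satisfy

$$|\zeta|\le2ah\sqrt{N_p},\qquad\|y\|_*\le2a\varepsilon h\sqrt{N_p}.$$

Afterwards, all weights are at least $2^{-N}\omega$ and all merge costs are at least $2^{-N}\omega h^2$.

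*Proof.* Take the code $g$ of Lemma 11. Place its first component in $\mathsf L$ and the others in fresh subspaces. From each piece of $p$, grow a binary tree in which node $\sigma$ splits into halves at offsets $\pm(e_p(\sigma)+hg(\sigma))$. Let $\zeta$ and $y=\sum_ny_n$ be the accumulated components of $hg$.

Stop at depth $N_p$, or as soon as

$$\Gamma=|\zeta|+\varepsilon^{-1}\sum_n\sqrt{\lceil700n/b\rceil}\,|y_n|$$

exceeds $ah\sqrt{N_p}$. Our assumptions give

$$\sum_n\sqrt{\lceil700n/b\rceil}\sqrt{700/n}\le\frac{700\log_2N}{\sqrt b}+4\sqrt{700/n_0}\le\varepsilon.$$

So $\Gamma$ changes by at most $2h$ per step, which gives the bounds on $\zeta$ and $y$. A martingale with $N_p$ symmetric steps of length $l$ has fourth moment at most $3N_p^2l^4$. The inequalities of Minkowski and Doob then give the bound on $\mathbb P(\tau<N_p)$.

Perform all the splits to depth $t$ at once. The squared offsets lie in $[h^2,1.1h^2]$, so the new siblings have cost between $2\omega2^{-t}h^2$ and $2.42\,\omega2^{-t}h^2$. Older sibling pairs, and pairs of passive points, have cost at least $4\omega2^{-t}h^2$.

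Every other pair is at squared distance at least $5h^2$. Within a tree, this follows from Lemma 11. Otherwise it follows by projecting on $F$, since $|v|^2\ge8h^2$. Such a pair has cost at least $2.5\,\omega2^{-t}h^2$, so the split is valid. ∎

Transport brings points near a center, but only to a distance comparable to their radii. The next lemma takes most of the mass much closer.

**Lemma 7 (Absorption).** There is an absolute constant $G_1$ with the following property. Write each active point as $z+x$, with $|x|\le\varrho$ and both vectors in blocks already in use. Let $\Lambda\ge1$. After Lemma 5 with $G=G_1$, a further $b^2$ valid splits produce descendants $z+y$ of two kinds.

- The *escaped* points carry at most a fraction $\Lambda^{-1/4}$ of the active mass. They satisfy $\|y\|_*\le C\Lambda\big(\|x\|_*+\varrho\sqrt{1+(\log M)/b}\big)$.
- Over the *settled* points, $\sum w|y|^2$ is at most $C\Lambda^2\varrho^2e^{-cb^2}$ times the active mass.

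These splits multiply the number of points by $e^{O(b^2)}$. Afterwards, all weights are at least $e^{-O(b^2)}\omega$ and all merge costs are at least $e^{-O(b^2)}\omega\varrho^2$.

*Proof.* Fix a small absolute constant $\beta$, and put

$$\gamma=\beta/64,\qquad g=\lceil(8/\gamma)^2\rceil,\qquad\eta=\beta/(200g).$$

The first split takes place at level $s'/(1+2\beta)$, and the level is divided by $1+\beta$ after each split. At level $s$, the *slack* of $z+y$ is $\kappa=w|y|^2/s-1$. Before each split, and after the last one, declare every point of radius at least $\Lambda\sqrt{G_1}\varrho$ to be escaped. Escaped points are not split again.

Let $\Pi$ be the projection on $F$. We maintain two invariants for the descendants.

1. $|y-\Pi y|\le\gamma|y|$, and $\langle\Pi y,\Pi y'\rangle\le\gamma|y||y'|$ for distinct descendants.
2. Before a split, $\kappa\ge\beta$. If the point has not escaped, then also $\kappa\le5\beta$.

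Initially $y=x+u+v$ with $|x+u|\le8\varrho$. So both invariants hold when $G_1$ is large.

*The split.* Choose units in which $w=s=1$. Put $\lambda=\kappa/8$, $m=\lambda^2/(1+\lambda^2)$ and $\hat y=y/|y|$. Create one heavy piece of weight $1-m$ and $g$ light pieces of weight $m/g$, at

$$y_0=y-\lambda\hat y,\qquad y_i=y+\hat y/\lambda+t_i\quad(1\le i\le g).$$

The $t_i\in F$ are orthogonal to $y$, and form a centered regular simplex with $|t_i|^2=(g-1)/m$. Direct calculation shows that the centroid is $y$ and that every internal merge cost equals $1$. By Lemma 10, each $t_i$ can be given absolute cosine at most $\eta$ with every old $\Pi y'$ and with the simplex vectors of other groups.

For a piece, let $\pi_i=|y_i|^2-r_i^2$ and $\rho_i=\langle y_i,\hat y\rangle>0$. Then

$$\pi_0=\kappa-2\lambda|y|\in[0.7\kappa,0.75\kappa],\qquad\pi_i=\kappa+2|y|/\lambda\quad(i\ge1).$$

Every piece therefore satisfies the scale-invariant bounds

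$$\rho_i^2\le16\pi_i/\beta,\qquad|y_i|^2\le16g\pi_i/\beta.\tag{10}$$

These also hold for an escaped point, regarded as its own only piece. Light pieces have $\rho_i\le2|y_i|/\sqrt g\le\gamma|y_i|/4$.

*Validity.* For pieces of different parents, the first invariant gives

$$|y_i-\Pi y_i|\le\gamma\rho_i,\qquad\langle\Pi y_i,\Pi y_j'\rangle\le\gamma\rho_i\rho_j'+3\eta|y_i||y_j'|.\tag{11}$$

Together with (10), this yields

$$|\Pi(y_i-y_j')|^2-r_i^2-r_j'^2\ge(\pi_i+\pi_j')\Big(1-\frac{32\gamma}\beta-\frac{48\eta g}\beta\Big)>0.$$

Since $\Pi z=0$, these pairs have cost above the level.

A passive point also projects to zero, and $|\Pi y_i|^2\ge r_i^2\big(1+\beta/(32g)\big)$. The passive point is at least $G_1$ times heavier than the piece. So this pair has cost above the level once $G_1>32g/\beta$. Two passive points have cost at least $s'$. The split is therefore valid.

*Invariants.* For pieces of different parents, the first invariant follows from (11). Indeed, the $\eta$ term occurs only when one of the pieces is light. For siblings it follows from $\langle t_i,t_j\rangle\le0$. Each new piece has slack in $[0,0.75\kappa]$, so lowering the level restores the second invariant.

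*Conclusion.* Each split, followed by the change of level, multiplies the contribution of a point to $\sum wr^{1/4}$ by

$$(1+\beta)^{-1/8}\big((1-m)^{7/8}+g^{1/8}m^{7/8}\big)\le(1+\beta)^{-1/8}\big(1+C\beta^{3/2}\big)<1.$$

Count each escaped point at its radius when it escapes. The initial radii are at most $\sqrt{G_1}\varrho$, so the bound on the escaped mass follows. The remaining points are the settled ones. They have $|y|^2\le2r^2\le2(\Lambda\sqrt{G_1}\varrho)^{7/4}r^{1/4}$, which gives the second bound.

Finally, a split increases radii by at most a constant factor. So an escaped point has $|y|\le C\Lambda\varrho$, and its component $y-\Pi y$ equals $\alpha(x+u)$ with $0<\alpha\le C\Lambda$. This gives the bound on its block norm. ∎

We now combine these operations into a cycle. A point is *live* if it has not been settled. In the rest of this proof, $O(\cdot)$ may depend on $a$ and $\varepsilon$, while $C_a$ depends only on $a$.

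**Lemma 8 (One cycle).** There are constants $a,\varepsilon,K_1,K_2,c_0$ such that the following holds for large $b$. Suppose that:

- there are at most $e^Y$ points, where $b^3\le Y\le2^{c_0\sqrt b}$, and at most $2^{\sqrt b}$ blocks are in use;
- the live points have total mass $\mu$ and block norm at most $R$;
- with $T=K_2Y/b$, the live weights are at most $e^{K_1T}\min\{w_{\min},s/R^2\}$, where $w_{\min}$ is the least weight and $s$ the least merge cost.

Then there is a refinement, with at most $e^{Y+O(T)}$ points, whose live points have mass $\mu'$ and block norm at most $R'=Ca^{3/2}R$, where

$$\mu'R'^2\le\mu R^2/2.$$

The third condition holds again, with $R'$ in place of $R$. The newly settled points have cost at most $\mu R^2e^{-cb^2}$ with respect to a set of $5^b2^{O(\sqrt b)}$ centers.

*Proof.* In each block in use, take a $1/2$-net of the unit sphere, of size at most $5^b$, and scale it by $2R$. The union $\mathcal V$ of these nets has every live point in its convex hull. Take a fresh $\mathsf L$, and put

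$$h_i=2^{-i}R/\sqrt T,\qquad\ell_i=4^{-i}R/a^2.$$

Let $I$ be the largest integer with $h_I\le\varepsilon\ell_I$. Then $h_i\le\varepsilon2^{i-I}\ell_i$ for $i\le I$, and both $h_I$ and $\ell_I$ are of order $R/T$.

We apply Lemma 6 in rounds $i=0,\dots,I$, with $h=h_i$. We check below that $M=e^{2Y}$ is admissible throughout. For large $K_2$, the tags of round $i$ then satisfy

$$|\text{tag}|\le11h_i,\qquad\|\text{tag}\|_*\le Ch_i\sqrt{Y/b}\le\varepsilon2^{-i}R.$$

*Round 0.* All live points are active. Write an active point as a convex combination of $\mathcal V$, and divide $[0,1)$ into intervals whose lengths are the coefficients. Reveal the binary digits of a uniform number until its interval is determined.

Each digit moves the conditional mean of the selected vertex by some $\pm\Delta$. Realize this move by a simple random walk with steps $\pm\Delta/n$, where $n=\lfloor4|\Delta|/h_0\rfloor+1$. This takes $n^2$ steps in expectation. After a vertex is reached, use zero steps.

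From any state, the expected number of further digits is $O(\log|\mathcal V|)$, and the expected sum of the further $|\Delta|^2$ is at most $CR^2$. So the expected remaining time is always at most $CT$. By repeated use of Markov's inequality, a route of depth $N_p=\lceil CaT\rceil$ reaches a vertex with probability at least $1-2^{-a}$.

Thus all but a fraction $Ca^{-4}$ of the mass arrives at points $z+\zeta+x_0$, where

$$z\in\mathcal V,\qquad|\zeta|\le Ca^{3/2}R,\qquad\|x_0\|_*\le C_a\varepsilon R.$$

The rest is *dropped*: it remains live, but is passive for the rest of the cycle.

After every round $i\ge0$, we also drop a point $z+\zeta+x_i$ unless

$$|x_i|\le\ell_i\quad\text{and}\quad\|x_i\|_*\le R/a^{16}.\tag{12}$$

*Round $i\ge1$.* Put $n=\lfloor4|x_{i-1}|/h_i\rfloor+1$. Move the offset by a simple random walk with steps $\pm x_{i-1}/n$, absorbed at $0$ and at $ax_{i-1}$. Use depth $N_p=a^2n^2\le C4^{-i}T$.

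The walk ends at $\chi x_{i-1}$, where $0\le\chi\le a$ and $\mathbb E\chi=1$. Its expected absorption time is at most $an^2$. So $\mathbb P(\chi\ne0)\le3/a$, and hence $\mathbb E\sqrt\chi\le\sqrt{3/a}$. The new offset $x_i$ is $\chi x_{i-1}$ plus the last two terms in Lemma 6. For small $\varepsilon$, that lemma shows that $\zeta$ changes by at most $34\cdot4^{-i}R$, and that

$$|x_i|\le(\chi+8a^2\varepsilon)|x_{i-1}|+12h_i,\qquad\|x_i\|_*\le\chi\|x_{i-1}\|_*+35\varepsilon2^{-i}R.$$

Let $q_i$ be the mean of $\sqrt{|x_i|/\ell_i}$ over the live mass, where previously dropped mass counts as zero. For large $a$ and small $\varepsilon$,

$$q_0\le C_a\sqrt\varepsilon,\qquad q_i\le\tfrac12q_{i-1}+\sqrt{12\varepsilon2^{i-I}}.$$

So the first test in (12) drops a total fraction at most $\sum_iq_i\le C_a\sqrt\varepsilon$. The block norm of the offset, stopped when the point is dropped, has mean at most $C_a\varepsilon R$. So the second test drops a fraction at most $C_a\varepsilon$.

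Choose $\varepsilon$ to make both fractions at most $a^{-4}$. The bounds above show that every dropped point has block norm at most $Ca^{3/2}R$.

*Absorption.* Apply Lemma 7 to the surviving points, with centers $z+\zeta$, offsets $x_I$, $\varrho=\ell_I$ and $\Lambda=a^{16}$. A fraction at most $a^{-4}$ escapes. By (12) and $\ell_I=O(R/T)$, the escaped offsets have block norm at most $CR$.

Hence $\mu'\le Ca^{-4}\mu$, and we may take $R'=Ca^{3/2}R$. Choosing $a$ large gives $\mu'R'^2\le\mu R^2/2$. The bound on the settled cost follows from Lemma 7. Every $\zeta$ has coordinates in $h_I\mathbb Z$ and length at most $R'$, so there are at most $|\mathcal V|\cdot O(T)^{2n_0}$ centers.

*Size.* The first inflation can use $n=O((K_1+1)T)$. Each later one can use $n=O(N+1)$, where $N$ is the maximal depth in the preceding round. These depths sum to $O(T)$. So the number of points grows by a factor $e^{O((K_1+1)T)}$, which is at most $e^Y$ for large $b$.

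Let $\omega_0$ be the value of $\omega$ in the first inflation. At the end of the cycle, the live weights are at most $1.1\omega_0$. All weights are at least $e^{-O(T)}\omega_0$, and all merge costs are at least $e^{-O(T)}\omega_0R^2$. The last two implied constants do not depend on $K_1$, so a large $K_1$ restores the third condition. Finally, all depths are $O(T)$, so the hypothesis of Lemma 6 holds when $c_0$ is small. ∎

*Proof of Theorem 2.* Start with $k+1$ equally spaced points on a unit segment that begins at the origin and lies in one block. Give each point weight $1/(k+1)$. Their merge costs are at least $1/(4k^3)$. Lemma 8 applies with $\mu=R=1$ and $Y=b^3$.

Each cycle multiplies $Y$ by $1+O(1/b)$. For a small constant $c_1$, we can therefore run $L=\lfloor c_1b^{3/2}\rfloor$ cycles while keeping $Y\le2^{c_0\sqrt b}$. Each cycle uses $b^{O(1)}Y$ new blocks, so at most $2^{\sqrt b}$ blocks are ever used.

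Take the centers of all the cycles, together with the origin. Their number is $5^b2^{O(\sqrt b)}\le k$. Assigning the final live points to the origin gives

$$\mathrm{OPT}\le2e^{-cb^2}+2^{-L}.$$

By Lemma 4, every run passes through the initial $k+1$ points. Hence $\mathrm{Ward}_k\ge1/(4k^3)$, which proves the theorem for weighted inputs.

To remove the weights, note that there are finitely many merge sequences. A sequence that is not a run violates the greedy rule strictly, and continues to do so under small perturbations. So the weights can be made rational with an arbitrarily small loss in the ratio, and then scaled to integers. Finally, replace a point of weight $w$ by $w$ distinct points of unit weight, with the same centroid and a sufficiently small diameter. Every run merges these copies first. ∎

## B Technical Lemmas

**Lemma 9 (Counting by Maurey's method).** Let $1\le T\le Q$. At most $(kQ)^{CT^2}$ clusters $B\in\mathcal C_s$ admit a point $o$ such that

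$$\mathbb E_B|x-z(x)|\le r_B/8,\qquad\mathbb E_B|z(x)-o|\le Tr_B,\qquad\big(\mathbb E_B|z(x)-o|^{3/2}\big)^{2/3}\le Qr_B.$$

*Proof.* Write $r=r_B$, and let $p$ be the law of $z(x)$ in $B$. Let $z_0$ be a center nearest to $o$, so that $|z-z_0|\le2|z-o|$ for all $z\in Z$. Put

$$a_z=\max\{1,\lceil|z-z_0|/r\rceil\},\qquad A=\lceil512Q^3\rceil.$$

Then $\sum_zp_za_z\le3T$. The centers with $a_z>A$ contribute at most $(2Qr)^{3/2}/\sqrt{Ar}\le r/8$ to $\sum_zp_z|z-z_0|$.

Let $Y$ equal $3T(z-z_0)/a_z$ with probability $p_za_z/(3T)$, for each $z$ with $a_z\le A$. Let $Y=0$ otherwise. Then $|Y|\le3Tr$ and $|z_0+\mathbb EY-c_B|\le r/4$. By a variance calculation, some average of $n=\lceil576T^2\rceil$ values of $Y$ is within $r/8$ of $\mathbb EY$.

So $c_B$ is within $3r/8$ of a point in a fixed list of size at most $k(kA)^n$. This list depends only on $Z$, $T$ and $Q$. By (4), distinct clusters use distinct points of the list. ∎

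**Lemma 10 (Generic simplices).** Given $M\ge2$ vectors and a subspace of dimension at least $C(G,\eta)\log M$, any centered regular simplex with at most $G$ vertices has a centered copy in the subspace whose vertices $t$ satisfy $|\langle t,y\rangle|\le\eta|t||y|$ for all the given $y$.

*Proof.* Rotate the simplex uniformly. In dimension $L$, each inequality fails with probability at most $2e^{-\eta^2L/2}$. Take a union bound. ∎

**Lemma 11 (A Euclidean tree code).** Let $n_0\ge2$ and $N\ge1$. There are vectors $g(\sigma)$, indexed by finite sign sequences, with the following orthogonal components:

- a standard basis vector of $\mathbb R^{2n_0}$;
- for each $n\in\{n_0,2n_0,4n_0,\dots\}$ below $N$, a vector of length $\sqrt{700/n}$ in $\mathbb R^{700n}$.

Place node $\sigma$ at $\sum_t\sigma_tg(\sigma_{<t})$. Then any two nodes of depth at most $N$ are at squared distance at least $5$, unless they are siblings or one is an ancestor of the other.

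*Proof.* Let $u\ge2$ be the length of the longer of the two paths from the last common ancestor. Pad short sign sequences on the left with plus signs.

Index the basis of $\mathbb R^{2n_0}$ by the depth modulo $n_0$ and the last sign. If $u\le n_0$, the first step after the common ancestor contributes $\pm2$ to one coordinate of the difference. The second step of the longer path contributes $\pm1$ to another. No other step affects these two coordinates.

Otherwise, $n<u\le2n$ for one of the listed values of $n$. Label a node by its depth modulo $2n$ and its last $2n$ signs. Give each label an independent uniform vector in $\{\pm1/n\}^{700n}$. The nodes that generate the steps of the two paths have distinct labels. So each coordinate of the difference is a Rademacher sum of variance at least $1/n$.

By the Paley–Zygmund inequality, the square of such a coordinate is at least $1/(2n)$ with probability at least $1/12$. By Chernoff's bound, this holds for at least $700n/24$ coordinates, except with probability $e^{-700n/96}$. The squared distance is then at least $700/48>5$.

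The difference is determined by the label of the common ancestor and the two paths. There are at most $2n\cdot2^{2n}\cdot2^{4n+2}\le2^{9n}$ such patterns. Since $2^{9n}e^{-700n/96}<1$, some choice of the vectors works for all of them. ∎
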